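# Minimum Cut in Constant-Rank Hedgegraphs in Near-Linear Time via Tree Exchanges

Claude

*Autonomous unpublished manuscript*

A hedge is a set of edges that is paid for once when any of its edges is cut. The rank $r$ of a hedgegraph is the largest number of vertices in a hedge, and its span $s$ is the largest number of connected components in a hedge. For hedgegraphs with $n$ vertices, $m$ hedges, and positive integer weights at most $W$, we prove the following:

- For constant rank, an exact minimum cut can be found in $m\cdot\mathrm{polylog}(mW)$ time. The earlier bounds were $\widetilde O(m+n^r)$ and $\widetilde O(m^2n^{s+1})$.
- For constant rank and constant $k$, a minimum $k$-cut can be found in $(m+n^k)\cdot\mathrm{polylog}(mW)$ time. This removes both rank and span from the exponent of $n$.
- Constant span does not suffice for near-linear time. Under the randomized Strong Exponential Time Hypothesis, weighted minimum cut has no $2^{o(n)}m^{2-\varepsilon}$ time algorithm for span two.

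Both algorithms are Monte Carlo. They repeatedly exchange edges of a spanning tree, lowering the number of tree edges in an unknown optimal cut until an optimal cut appears on a short explicit list.

**Key Words and Phrases:** Hedgegraph, label cut, minimum cut, $k$-cut, tree packing

## 1 INTRODUCTION

Fox, Panigrahi, and Zhang [10] give separate minimum cut algorithms for hedgegraphs of constant span and for hedgegraphs of constant rank. In each case the parameter appears in the exponent of the running time. We ask whether either class can be solved in near-linear time, as graphs can. We show that constant rank can, and that constant span cannot under a standard hypothesis.

### 1.1 Fast Minimum Cuts in Graphs and Hypergraphs

Random contraction finds a minimum cut of a graph in $\widetilde O(n^2)$ time [19]. Karger [18] reached near-linear time by a different route. He finds a spanning tree with at most two edges in a minimum cut, and then optimizes over all pairs of tree edges without listing them.

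For hypergraphs, Chekuri and Quanrud [6] use submodularity to reduce the problem to polylogarithmically many maximum flows. With polynomially bounded weights, this now takes almost-linear time [7].

### 1.2 Minimum Cuts in Hedgegraphs

A ***hedgegraph*** $H=(V,E)$ has $n$ vertices and $m$ ***hedges***. Each hedge $e$ is a set of edges on $V$ and has a weight $w(e)\in\{1,\dots,W\}$. Different hedges may contain parallel edges. The ***rank*** $r$ is the largest number of vertices incident to one hedge, and the ***span*** $s$ is the largest number of connected components formed by one hedge. Hypergraphs are the case $s=1$.

A partition of $V$ cuts a hedge if some edge of the hedge joins different parts. A ***minimum $k$-cut*** is a partition into $k$ nonempty parts that minimizes the weight of the hedges cut. A ***min-cut*** is the case $k=2$, and $\lambda$ denotes its value. We assume that no vertex is isolated, so $n\le rm$. The notation $\widetilde O$ hides factors polylogarithmic in $mW$.

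Branching contractions [10] find a minimum $k$-cut in $\widetilde O(m^2n^{(s+1)(k-1)})$ time for constant span, and in $\widetilde O(m+n^{\max\{r,(s+1)(k-1)\}})$ time for constant rank. To our knowledge, no subquadratic min-cut algorithm was known even for sparse instances with two edges per hedge. There are two obstacles.

First, neither contraction nor flow seems to apply. The contraction analysis preserves every min-cut, and a cycle has $\binom n2$ of them. Flow methods need submodularity, which fails at rank four [13]. In fact, separating two given vertices optimally is NP-hard with two edges per hedge [27].

Second, tree packing only gives a tree with $O(r)$ edges in a min-cut, and searching among such cuts appears to be expensive. Appendix A encodes maximum-weight triangle as a search among cuts of value at most $(1+\varepsilon)\lambda$ at rank four. This suggests that a fast algorithm must use the exact minimality of the cut it seeks.

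### 1.3 Our Results

**Theorem 1.1.** *A min-cut of a rank-$r$ hedgegraph with $m$ hedges and positive integer weights at most $W$ can be computed with high probability in $m\cdot(r\log(4mW))^{O(r^2)}$ time.*

The bound is $\widetilde O(m)$ for constant rank. For polynomially bounded weights, it remains $m^{1+o(1)}$ up to rank $\log^{1/2-\varepsilon}m$. We have not tried to optimize the logarithmic factors, which are large.

An exponential dependence on the rank cannot be avoided, even at span two.

**Theorem 1.2.** *Assume the randomized Strong Exponential Time Hypothesis (SETH), and let $\varepsilon>0$. No algorithm computes a min-cut in $2^{o(n)}m^{2-\varepsilon}$ time on all hedgegraphs of span at most two with integer weights at most $m$.*

Since $r\le n$, this excludes time $2^{o(r)}m^{2-\varepsilon}$. It also shows that the jump from $m$ to $m^2$ between the hypergraph and constant-span algorithms of [10] is inherent.

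### 1.4 Extension to k-Cuts

A simpler form of the method handles $k$-cuts.

**Theorem 1.3.** *For constants $r$ and $k$, a minimum $k$-cut of a rank-$r$ hedgegraph with positive integer weights at most $W$ can be computed with high probability in $\widetilde O(m+n^k)$ time.*

For hypergraphs, this also improves the $\widetilde O(m+n^{\max\{r,2k-2\}})$ bound of [10].

### 1.5 Techniques and Organization

Given a spanning tree, we assign to each tree edge a *bundle* of hedges, each containing an edge that could replace it in the tree. Every bundle weighs at least $\lambda/2$, and every hedge lies in only $O(r\log n)$ bundles.

Consider the bundles of the tree edges in a min-cut. If they lie mostly within the cut, then two of any three overlap heavily, so these tree edges form at most two easily listed groups. If the groups share a hedge, that hedge locates both of them. Otherwise, some bundle contains uncut hedges that outweigh, up to a factor of two, the part of the cut outside the bundles. We sample at the scale of that weight and replace a crossing tree edge by a noncrossing one.

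The scale may be far below $\lambda$, so the sample from a bundle can consist almost entirely of crossing edges. We use a lemma on small separators to reduce the sample to $r^{O(r)}$ edges while retaining a noncrossing one.

Section 2 presents the algorithm and its probability of success, and Section 3 implements it. Section 4 treats $k$-cuts, and Section 5 proves the lower bound.

### 1.6 Related Work

Hedges model links that fail together [8]. Ghaffari, Karger, and Panigrahi [13] gave a quasi-polynomial algorithm for general hedgegraphs, and Jaffke et al. [16] ruled out polynomial time under the Exponential Time Hypothesis. Chandrasekaran, Xu, and Yu [5] obtained polynomial time for constant span. Fomin et al. [9] showed fixed-parameter tractability in the cut size. Recent work treats hedgegraphs and these contraction algorithms through polymatroids [3, 4].

For graph $k$-cuts, Gupta, Harris, Lee, and Li [14] obtained the exponent $k$, and faster algorithms are now known (see Vaughn [24]). Theorem 1.3 claims no improvement for graphs.

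Several of our tools come from earlier work. The initial tree is Karger's [18]. Evaluating cuts by range searching, and relating tree edges that share much weight, are ideas from Mukhopadhyay and Nanongkai [21] and Gawrychowski, Mozes, and Weimann [12]. Modifying a tree to lower its number of crossing edges appears in other forms in [1, 15]. Our bundles combine tree contraction [20] with a half-degree rule reminiscent of Padberg and Rinaldi [22]. Lemma 3.2 is a weak form of Marx's anti-isolation lemma (see [23]).

## 2 TREE EXCHANGES

In Sections 2 and 3 we assume that $H$ is connected, since the problem is otherwise trivial. We replace each hedge by a spanning forest, so that it has fewer than $r$ edges. Let $G$ be the multigraph of all these edges, each with the weight of its hedge. Put $L=r\log_2(4mW)$, and note that $\log n=O(L)$. We toss coins with real biases; rounding the biases to $L^{O(1)}$ bits would not affect our bounds.

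**Lemma 2.1 (after Karger [18, Section 4]).** *Given a connected graph with positive integer weights and min-cut value $\mu$, one can sample a spanning tree $T$ in near-linear time such that each fixed edge set $D$ satisfies $|T\cap D|\le256\,w(D)/\mu$ with probability at least $1/2$.*

*Proof.* Compute $\mu$ by [18] and cap all weights at $\mu$. Sample each unit of weight with probability $p=\min\{1,\Theta(\log n)/\mu\}$. With high probability, the sample has min-cut value $\mu'$ with $p\mu/2\le\mu'=O(\log n)$ [17]. Gabow's algorithm [11] then finds, in near-linear time, $\mu'$ spanning trees that use each sampled edge at most twice. Return a uniformly random one.

These steps succeed within the time bound with probability at least $3/4$; otherwise we return any spanning tree. By Markov's inequality, more than $8p\,w(D)$ units of $D$ are sampled with probability at most $1/8$. If neither failure occurs, the tree has at most $32w(D)/\mu$ edges of $D$ in expectation. A second use of Markov's inequality finishes the proof. □

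Every cut of $G$ weighs at least $\lambda$, and the edges crossing a min-cut of $H$ weigh at most $r\lambda$. We can therefore start with a tree that has at most
$$t=256r$$
edges in a fixed min-cut.

Each nonempty $B\subseteq T$ defines a cut, in which two vertices are on the same side exactly when their tree path has an even number of edges in $B$. Every cut arises from a unique $B$, namely its set of crossing tree edges. The empty set puts all vertices on one side. Write $\partial B$ for the crossing edges of $G$ and $\delta(B)$ for the hedges cut. Then
$$\partial(B\triangle B')=\partial B\,\triangle\,\partial B',\qquad\text{and}\qquad w(\delta(B))\ge\lambda\ \text{ for } B\ne\emptyset.$$

### 2.1 Bundles

Root $T$ and contract it to a single node in rounds. The nodes of the current tree are called ***clusters***. Each is a vertex set that is connected in $T$.

Let $a$ be a tree edge leaving a cluster $X$. An edge $xy$ of $G$ ***exits $X$ through $a$*** if $x\in X$, $y\notin X$, and the tree path from $x$ to $y$ leaves $X$ along $a$. We call $y$ its ***far end***. Let $F(X,a)$ be the set of hedges containing such an edge.

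In each round, every cluster $X$ of degree at most two picks an incident tree edge $a$ maximizing $w(F(X,a))$. If both ends of an edge pick it, we discard one pick. For each remaining pick, we record the cluster $X(a)=X$ and the ***bundle*** $F(a)=F(X,a)$. For every $e\in F(a)$, we fix an edge $f(a,e)$ of $e$ that exits $X$ through $a$. We then contract all picked edges.

At least half of the nodes of a tree have degree at most two, so each round removes at least a quarter of the nodes. The number of rounds is thus $R=O(\log n)$. Put $\Delta=rR$.

**Lemma 2.2.** *Every hedge lies in at most $\Delta$ bundles. Every bundle satisfies $w(F(a))\ge\lambda/2$, and the inequality is strict unless $X(a)$ is a side of a min-cut.*

*Proof.* In any round a hedge touches at most $r$ clusters, each of which picks at most one edge. For the second claim, every hedge cut by $X(a)$ lies in one of at most two sets $F(X(a),\cdot)$, and $F(a)$ is the heavier one. □

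We will perform many exchanges at once, which requires some consistency among them. Suppose $f(a,e)$ exits the cluster $X$, and its far end lies in the cluster $Y$ of the same round. Its direction is *down* if $a$ joins $X$ to a child. Otherwise, the direction is *left* if $Y$ precedes $X$ in a fixed preorder of that round's tree, and *right* if not. The ***type*** of $(a,e)$ consists of the round and the direction, so there are $3R$ types.

**Lemma 2.3.** *Let $B\subseteq T$, and choose $e_b\in F(b)$ for each $b\in B$ so that all pairs $(b,e_b)$ have the same type. Then $(T\setminus B)\cup\{f(b,e_b):b\in B\}$ is a spanning tree.*

*Proof.* We order $B$ so that every other edge of $B$ on the tree path of $f(b,e_b)$ precedes $b$. For direction down, order by decreasing depth.

For the other directions, identify each edge of that round's tree with its lower endpoint. Then $b$ is identified with $X$. Every other edge on the path is identified with a proper ancestor of $X$, with $Y$, or with an ancestor of $Y$. For direction left, all of these precede $X$ in preorder. For direction right, $Y$ is neither an ancestor nor a descendant of $X$, so they all precede $X$ in the preorder that visits children in reverse.

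By induction along the order, the endpoints of every $b\in B$ are connected in the new graph, through $f(b,e_b)$ and the rest of its tree path. The new graph is therefore connected, and it has at most $n-1$ edges. □

### 2.2 Groups and Shortlists

The ***overlap graph*** has the edges of $T$ as its nodes. Distinct $a$ and $b$ are adjacent if
$$w(F(a)\cap F(b))\ge\tfrac1{17}\max\{w(F(a)),\,w(F(b))\}.$$
Its degrees are at most $17\Delta$, because $\sum_b w(F(a)\cap F(b))\le\Delta\,w(F(a))$.

A ***group*** is a nonempty set of at most $t$ tree edges that is connected in the overlap graph. A group containing $a$ is traced by a walk from $a$ with fewer than $2t$ steps. Hence each tree edge lies in at most $g=(17\Delta+1)^{2t}=L^{O(r)}$ groups.

A tree edge is *inside* a cluster if both of its endpoints belong to the cluster. Groups $P$ and $Q$ are ***linked*** if there are $a\in P$ and $c\in Q$ such that $F(a)\cap F(c)\neq\emptyset$, or $c$ is inside $X(a)$, or $a$ is inside $X(c)$. In particular, every group is linked to itself.

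The remaining definitions serve to select a noncrossing edge when only one of two groups is known. Fix a set $K$ of hedges, and let $\partial_KB$ consist of the edges of $\partial B$ that belong to hedges of $K$. A group $Q$ is a ***partner*** of a group $P$ if
$$\partial_KQ=\partial_KP\qquad\text{and}\qquad\partial_KZ\ne\emptyset\ \text{ for every nonempty }Z\subseteq Q.$$
Given also a vertex $z$, the partner $Q$ ***keeps*** a vertex $y$ if $y$ and $z$ are on the same side of $P\triangle Q$. For $Y\subseteq V$, a ***shortlist*** for $(P,z,Y)$ is a set $Y'\subseteq Y$ such that every partner keeping a vertex of $Y$ also keeps a vertex of $Y'$.

Put $h=2t\,(2t+1)!=L^{O(r)}$. We prove the next lemma in Section 3.2.

**Lemma 2.4.** *Given $T$ and $K$, one can build in $mL^{O(r)}$ time a randomized data structure that answers a query $(P,z,Y)$ in $|Y|L^{O(r^2)}$ time with a subset of $Y$ of size at most $h$. With probability at least $1/2$ the structure is sound, meaning that all of its answers are shortlists.*

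### 2.3 Algorithm Details

The algorithm alternates between trying a list of cuts and modifying the tree.

> **ExchangeCut**$(H)$:
> 1. Sample $T$ by applying Lemma 2.1 to $G$.
> 2. Repeat $t$ times: compute the bundles and groups of $T$, evaluate every cut in Candidates$(T)$, and set $T\gets$ Exchange$(T)$.
> 3. Return the lightest cut evaluated.

> **Candidates**$(T)$:
> 1. List the cut with side $X(a)$, for every $a\in T$.
> 2. List $P\cup Q$, for all linked groups $P$ and $Q$.
> 3. For every group $Q$ and nonempty $Z\subseteq Q$, draw $e\in\delta(Z)$ with probability proportional to its weight. List $P\cup Q$ for every group $P$ containing an edge $a$ with $e\in F(a)$.

> **Exchange**$(T)$:
> 1. Choose $\sigma$ and $\tau$ uniformly from the powers of two in $[1,2mW]$.
> 2. Put each hedge $e$ in $K$ with probability $1-\exp(-20t\,w(e)/\tau)$. Build the structure of Lemma 2.4.
> 3. *Mark* each hedge $e$ with probability $1-\exp(-w(e)/\sigma)$. Make each tree edge *active* with probability $1/\Delta$.
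> 4. For each active $b$, let $M(b)$ be the marked hedges of $F(b)$ that lie in the bundle of no other active edge. If $M(b)\ne\emptyset$:
>    - Choose a uniformly random group $P_b$ containing $b$. Let $z$ be the endpoint of $b$ in $X(b)$, and let $Y$ be the far ends of the edges $f(b,e)$ with $e\in M(b)$.
>    - Let $Y'$ be the answer to $(P_b,z,Y)$, or $Y$ itself if the answer is empty.
>    - Choose $y\in Y'$ uniformly. Let $b$ *propose* an edge $f(b,e)$ with $e\in M(b)$ and far end $y$.
> 5. Choose a uniformly random type. Replace every tree edge whose proposal has that type by its proposal, and return the result.

All random choices are independent. By Lemma 2.3, Exchange always returns a spanning tree.

### 2.4 Probability of Success

**Theorem 2.5.** *ExchangeCut returns a min-cut with probability at least $L^{-O(r^2)}$.*

For the next two lemmas, fix $T$ and a min-cut $A\subseteq T$ with $|A|\le t$. Let $C=\delta(A)$, so that $w(C)=\lambda$. Let
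$$u(a)=w(F(a)\setminus C)$$
be the uncut weight in the bundle of $a$.

**Lemma 2.6.** *At least one of the following holds.*

*(a) Candidates$(T)$ contains a min-cut with probability at least $1/4$.*

*(b) Some $a\in A$ has $u(a)\ge\lambda/10$.*

*(c) The set $A$ is the disjoint union of groups $P$ and $Q$, and there are $a\in P$ and $c\in Q$ such that:*

1. *$F(a)\cap F(c)=\emptyset$, and no edge of $A$ is inside $X(a)$;*
2. *$w\big(C\setminus(F(a)\cup F(c))\big)<2u(a)$;*
3. *$w(\delta(Z)\setminus C)\ge\lambda/10$ for every nonempty $Z\subseteq Q$.*

*Proof.* Suppose that (a) and (b) fail. By step 1 of Candidates, no $X(a)$ is a side of a min-cut. Lemma 2.2 then shows that all bundles weigh strictly more than $\lambda/2$. Thus every $a\in A$ satisfies
$$w(F(a)\cap C)>0.4\lambda\qquad\text{and}\qquad w(F(a))<1.1\lambda.\tag{1}$$

Take any three edges of $A$. Their three sets $F(\cdot)\cap C$ have weights summing to more than $1.2\lambda$, and their union weighs at most $\lambda$. Some two of them therefore share weight more than $\lambda/15$. Since $1/15>1.1/17$, those two edges are adjacent in the overlap graph.

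It follows that $A$ induces at most two components of the overlap graph, and each is a group. If there is only one, or if the two are linked, then step 2 of Candidates lists $A$. So $A$ consists of two groups $P$ and $Q$ that are not linked.

From each group choose an edge contracted in the earliest round. Call these edges $a\in P$ and $c\in Q$, naming the groups so that $u(a)\ge u(c)$. Every edge inside $X(a)$ was contracted in an earlier round than $a$, so none belongs to $P$. Since the groups are not linked, none belongs to $Q$, and $F(a)\cap F(c)=\emptyset$. This proves property 1.

Property 2 follows from
$$w\big(C\setminus(F(a)\cup F(c))\big)=\lambda-w(F(a))-w(F(c))+u(a)+u(c)<2u(a).$$

Finally, suppose that some $Z$ violates property 3. Then $w(\delta(Z))<1.1\lambda$. Since $w(\delta(Z))\ge\lambda$, we also have $w(\delta(Z)\cap C)>0.9\lambda$. Together with (1), this gives $w(\delta(Z)\cap F(a))>0.3\lambda$. The hedge drawn for $(Q,Z)$ in step 3 thus lies in $F(a)$ with probability more than $3/11$, in which case $A$ is listed. This contradicts the failure of (a). □

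**Lemma 2.7.** *If (b) or (c) holds, then with probability at least $L^{-O(r)}$ the tree returned by Exchange$(T)$ has fewer than $|A|$ edges crossing the fixed min-cut.*

*Proof.* Let $a$ be the edge given by (b) or (c). It suffices to show that the following event has probability $L^{-O(r)}$:

$(*)$ The edge $a$ proposes a noncrossing edge, and no edge of $T\setminus A$ proposes a crossing edge.

Indeed, step 5 then selects the type of the proposal of $a$ with probability $1/(3R)$. Exchanging $a$ lowers the number of crossing edges, and no other exchange raises it.

*Case (b).* With probability $\Omega(1/L)$ we have $\lambda\le\sigma<2\lambda$. Given this, no hedge of $C$ is marked with probability at least $\exp(-1)$. Independently, some $e\in F(a)\setminus C$ is marked with probability at least $1-\exp(-1/20)$. Fix such an $e$.

With probability at least $\Delta^{-1}(1-1/\Delta)^{\Delta-1}\ge1/(3\Delta)$, the edge $a$ is active and no other edge whose bundle contains $e$ is active. Then $M(a)\ne\emptyset$, so $a$ makes a proposal. All proposals come from hedges outside $C$, so $(*)$ holds.

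*Case (c).* Property 2 implies that $u(a)$ is a positive integer. With probability $\Omega(1/L)$ we have $u(a)\le\sigma<2u(a)$. Given this, no hedge of $C\setminus(F(a)\cup F(c))$ is marked with probability at least $\exp(-2)$. Independently, some $e\in F(a)\setminus C$ is marked with probability at least $1-\exp(-1/2)$. Fix such an $e$, and note that $e\notin F(c)$.

With probability at least $1/(3\Delta^2)$, both $a$ and $c$ are active, and $a$ is the only active edge whose bundle contains $e$. Then $e\in M(a)$. Moreover, every marked hedge of $C$ lies in $F(a)$ or $F(c)$, so $M(b)\cap C=\emptyset$ for all active $b\notin\{a,c\}$. This gives the second half of $(*)$.

We turn to $K$. With probability $\Omega(1/L)$ we have $\lambda\le\tau<2\lambda$. Given this, $K\cap C=\emptyset$ with probability at least $\exp(-20t)$. By property 3, the set $K$ misses a given $\delta(Z)\setminus C$ with probability at most $\exp(-t)$. So it meets all of these sets with probability at least $1-2^t\exp(-t)\ge1/4$, independently of $K\cap C$. When both events occur, $\partial_KP\,\triangle\,\partial_KQ=\partial_KA=\emptyset$, and $Q$ is a partner of $P$.

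With probability at least $1/(2g)$, the data structure is sound and $P_a=P$. By property 1, all of $X(a)$ lies on the same side of the min-cut as $z$. Hence an edge exiting $X(a)$ is noncrossing exactly when $Q$ keeps its far end. Since $e\notin C$, the partner $Q$ keeps the far end of $f(a,e)$, and so it keeps a vertex of the shortlist. That vertex is chosen with probability at least $1/h$, which gives the first half of $(*)$.

In both cases, the product of the probabilities is $L^{-O(r)}$. □

*Proof (of Theorem 2.5).* Let $\gamma=L^{-O(r)}$ be the bound of Lemma 2.7, taken to be at most $1/4$. Suppose the current tree has at most $j\le t$ edges in some min-cut, and at least $j$ iterations remain. We show by induction that a min-cut is evaluated with probability at least $\gamma^j$.

If $j=1$, the cut is a group and is listed. For $j>1$, apply Lemma 2.6. In case (a), the probability is at least $1/4$. In the other cases, Lemma 2.7 and induction give at least $\gamma\cdot\gamma^{j-1}$.

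By Lemma 2.1, the whole run succeeds with probability at least $\gamma^t/2$. □

## 3 ALGORITHM FOR LOW-RANK HEDGEGRAPHS

We implement the algorithm using range trees [2]. These store $N$ weighted points in $D$ dimensions in $N(\log 4N)^{O(D)}$ time, and report the total weight in an axis-parallel box in $(\log 4N)^{O(D)}$ time. Number the vertices $1,\dots,n$ in a preorder of $T$, so that every rooted subtree is an interval.

### 3.1 Evaluating Cuts

**Lemma 3.1.** *After $mL^{O(r)}$ preprocessing time, the following takes $((|B|+1)L)^{O(r)}$ time. Given $B\subseteq T$ and a partition whose parts are unions of components of $T-B$, compute the weight of the hedges cut, or draw one of them with probability proportional to its weight.*

*Proof.* Represent each hedge by a point in $2r$ dimensions that lists the endpoints of its edges, repeating an edge as padding. The subtrees below the edges of $B$ divide $\{1,\dots,n\}$ into at most $2|B|+1$ intervals, each within one component of $T-B$. Whether a hedge is cut depends only on which product of intervals contains its point. So we sum over at most $(2|B|+1)^{2r}$ boxes.

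To sample, add the index of the hedge as another coordinate, and binary search for a uniformly random cumulative weight. □

### 3.2 Computing Shortlists

We include a direct proof of the version of the anti-isolation lemma that we need.

**Lemma 3.2.** *Let $U_1,\dots,U_\ell$ be vertex sets of a multigraph. Suppose that each induces a connected subgraph, contains a common vertex $v$, and has at most $q$ outgoing edges. If each $U_i$ contains a vertex $y_i$ that lies in no other $U_j$, then $\ell\le(q+1)!$.*

*Proof.* We use induction on $q$. If $q=0$, every $U_i$ is the component of $v$, so $\ell\le1$.

Let $q\ge1$ and $i\ge2$. The connected set $U_1$ contains both $v\in U_i$ and $y_1\notin U_i$. Hence some edge leaving $U_i$ has both endpoints in $U_1$. Delete the vertices of $U_1$, and let $U_i'$ be the component of $y_i$ in the subgraph induced by $U_i\setminus U_1$. At most $q-1$ edges leave $U_i'$ in the remaining graph.

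Since $U_i$ is connected and meets $U_1$, the set $U_i'$ contains the outer endpoint of an edge leaving $U_1$. There are at most $q$ such endpoints. By induction, each lies in at most $q!$ of the sets $U_i'$. Thus $\ell\le1+q\cdot q!\le(q+1)!$. □

**Lemma 3.3.** *Fix a group $P$ and a vertex $z$. Suppose that for each $y\in Y'$, some partner $Q_y$ of $P$ keeps $y$ and no other vertex of $Y'$. Then $|Y'|\le h$.*

*Proof.* Let $\Gamma$ consist of $T$ together with separate copies of the edges of all hedges in $K$. Let $U_y$ be the component of $y$ in $\Gamma-(P\cup Q_y)$. At most $2t$ edges of $\Gamma$ leave $U_y$.

Since $\partial_KP=\partial_KQ_y$, no edge of $\Gamma-(P\cup Q_y)$ crosses $P\triangle Q_y$. Therefore $Q_y$ keeps all of $U_y$, and $U_y\cap Y'=\{y\}$.

The graph $\Gamma-Q_y$ is connected. Otherwise, the tree edges leaving one of its components would form a nonempty $Z\subseteq Q_y$ with $\partial_KZ=\emptyset$. It follows that $U_y$ contains one of the at most $2t$ endpoints of edges in $P$. By Lemma 3.2, each such endpoint lies in at most $(2t+1)!$ of the sets $U_y$. □

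*Proof (of Lemma 2.4).* We first identify partners by hashing. Give each edge of each hedge in $K$ a random vector in $\mathbb F_2^{\beta}$. The *label* of $B\subseteq T$ is the sum of the vectors in $\partial_KB$. Labels of single tree edges are computed by subtree sums, and the label of $B$ is the sum of the labels of its edges.

There are at most $N=2^tng$ subsets of groups. Take $\beta=\lceil2\log_2N\rceil=L^{O(1)}$. By a union bound, with probability at least $1/2$, two such subsets have equal labels only when their sets $\partial_K$ are equal. Assume this event.

Discard every group that has a nonempty subset with label zero, and sort the other groups into classes by label. The partners of $P$ are exactly the class with the label of $P$.

Next, represent each group $Q$ by a point in $2t$ dimensions. An edge of $Q$ whose subtree is the interval $[i,j]$ contributes coordinates $i$ and $j+1$, and unused coordinates equal $n+1$. The number of edges of $Q$ above a vertex $y$ has the same parity as the number of coordinates that are at most $y$. We build a range tree for each class. The preprocessing takes $mL^{O(r)}$ time in total.

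Consider a set $Y'$ of at most $h+1$ vertices. The numbers in $Y'\cup\{z\}$ divide each axis into at most $h+3$ intervals. For fixed $P$, the subset of $Y'$ kept by a partner depends only on which of the resulting boxes contains its point. By testing all boxes for emptiness, we list every subset of $Y'$ that is kept by some partner. This takes $(h+3)^{2t}L^{O(r)}=L^{O(r^2)}$ time.

To answer a query, start with $Y'=\emptyset$ and insert the vertices of $Y$ one at a time. Call $y\in Y'$ redundant if no partner keeps $y$ alone among the vertices of $Y'$. After each insertion, delete redundant vertices one at a time until none remains.

A partner that keeps a vertex of $Y'$ before a deletion still keeps one afterward, so the final set is a shortlist. By Lemma 3.3, at most $h$ vertices remain after the deletions. If more ever remain, then hashing has failed and we return $\emptyset$. The size and time bounds therefore hold in every case. □

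### 3.3 Running Time Analysis

One round of the bundle construction takes $O(rm)$ time, using ancestor tests in the contracted tree. We compute the overlap graph by adding the weight of each hedge to at most $\Delta^2$ pairs of tree edges. Enumerating walks lists all groups in $mL^{O(r)}$ time.

At most $m\Delta^2$ pairs of tree edges have intersecting bundles. At most $nR$ pairs $(a,c)$ have $c$ inside $X(a)$, because the clusters of a round are disjoint. Thus the number of candidates is at most
$$n+(m\Delta^2+2nR)\,g^2+2^tng\cdot\Delta g=mL^{O(r)}.$$
Each has at most $2t$ tree edges, so by Lemma 3.1 they can all be generated and evaluated in $mL^{O(r)}$ time.

In Exchange, the sets $M(b)$ are disjoint, so the shortlist queries take $mL^{O(r^2)}$ time altogether. One run of ExchangeCut therefore takes $mL^{O(r^2)}$ time. By Theorem 2.5, the best of $L^{O(r^2)}$ independent runs is a min-cut with high probability.

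**Theorem 3.4 (Restatement of Theorem 1.1).** *A min-cut of a rank-$r$ hedgegraph with $m$ hedges and positive integer weights at most $W$ can be computed with high probability in $m\cdot(r\log(4mW))^{O(r^2)}$ time.*

## 4 EXTENSION TO k-CUTS

Let $r$ and $k$ be constants. Fix a minimum $k$-cut, let $C$ be the hedges it cuts, and put $\lambda_k=w(C)$. We may assume $\lambda_k>0$, since otherwise $H$ already has $k$ components. An edge is now *crossing* if it joins different parts. Our trees may contain edges outside $G$, which does not affect Lemmas 2.3 and 3.1.

**Lemma 4.1.** *In $\widetilde O(m)$ time, one can sample a tree on $V$ that with constant probability has at most $t=256rk+k$ crossing edges.*

*Proof.* Starting from $G$, compute $k-1$ successive graph min-cuts. After each one except the last, identify two vertices that it separates. The cut values do not decrease; let $\mu$ be the last one.

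Each identified pair is separated by its own cut and by no later cut. The common refinement of the cuts therefore has at least $k$ parts, which gives $\lambda_k\le(k-1)\mu$. In particular, the final graph is connected. Apply Lemma 2.1 to it, noting that the crossing edges weigh at most $r\lambda_k$. Adding the $k-2$ identified pairs as edges gives the required tree on $V$. □

We next modify the bundles. A ***window*** is a set of $k-1$ clusters that are either all leaves or consecutive degree-two nodes on a path. At most $k$ tree edges are incident to a window. For each such edge $a$, consider the hedges with an edge exiting some cluster of the window through $a$. The window picks the edge for which this set is heaviest, and that set becomes $F(a)$. The edges $f(a,e)$ and their types are defined as before, and the proof of Lemma 2.3 is unchanged.

**Lemma 4.2.** *In $\widetilde O(m)$ time, one can assign bundles of weight at least $\lambda_k/k$ to all but $O(k^2)$ tree edges, so that every hedge lies in $O(\log n)$ bundles.*

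*Proof.* Suppose the current tree has $\nu$ nodes and $\ell$ leaves. It has fewer than $\ell$ nodes of degree at least three, and its degree-two nodes form fewer than $2\ell$ maximal paths. Divide the leaves, and each of these paths, into as many disjoint windows as possible. If this gives $j$ windows, then $\ell<k(j+1)$ and
$$\nu\le kj+k+\ell+2k\ell=O(k^2(j+1)).$$

So there are $\Omega(\nu/k^2)$ windows as long as $\nu$ exceeds a suitable multiple of $k^2$. Each edge is picked by at most two windows. We retain one pick per edge and contract the picked edges. After $O(\log n)$ rounds only $O(k^2)$ edges remain, and a hedge joins at most $r$ bundles per round.

The clusters of a window, together with the remaining vertices, form a $k$-cut. Every hedge it cuts lies in one of the at most $k$ sets compared by the window. The heaviest set therefore weighs at least $\lambda_k/k$. □

Call the edges without bundles *exceptional*. Define the overlap graph on the other edges with threshold $1/(2k^2(k+1))$ in place of $1/17$, and define groups using the new value of $t$. Degrees are $O(\log n)$, so there are $\widetilde O(n)$ groups.

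The algorithm performs $t+1$ iterations. In each, it considers every set $B$ formed by the exceptional edges and at most $k$ groups. It evaluates every partition of the components of $T-B$ into $k$ nonempty parts. It then runs Exchange without $K$ or shortlists, letting each active $b$ with $M(b)\neq\emptyset$ propose $f(b,e)$ for an arbitrary $e\in M(b)$. By Lemma 3.1, an iteration takes $\widetilde O(m+n^k)$ time.

**Theorem 4.3 (Restatement of Theorem 1.3).** *For constants $r$ and $k$, a minimum $k$-cut of a rank-$r$ hedgegraph with positive integer weights at most $W$ can be computed with high probability in $\widetilde O(m+n^k)$ time.*

*Proof.* Suppose the current tree has at most $t$ crossing edges, and let $A$ be the nonexceptional ones. Put $\varepsilon=1/(2k(k+1))$.

If some $a\in A$ has $w(F(a)\setminus C)\ge\varepsilon\lambda_k$, we repeat case (b) of Lemma 2.7 with $\lambda_k$ and $\varepsilon$ in place of $\lambda$ and $1/10$. It shows that the exchange lowers the number of crossing edges with probability $L^{-O(1)}$.

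Otherwise, every $a\in A$ satisfies $w(F(a)\cap C)>(1/k-\varepsilon)\lambda_k$ and $w(F(a))<2\lambda_k$. For any $k+1$ edges of $A$, the weights $w(F(a)\cap C)$ sum to more than $(1+\frac1{2k})\lambda_k$. Some two of these bundles then share weight more than $\lambda_k/(k^2(k+1))$, so their edges are adjacent. Hence $A$ is a union of at most $k$ groups, and the fixed $k$-cut is evaluated.

At most $t$ successful exchanges are needed to reach the second case. A run thus succeeds with probability $L^{-O(t)}$, and polylogarithmically many runs suffice. □

## 5 LOWER BOUND FOR SPAN TWO

The Orthogonal Vectors problem asks whether two sets $\mathcal A,\mathcal B\subseteq\{0,1\}^d$, each of size $N$, contain vectors $\alpha\in\mathcal A$ and $\beta\in\mathcal B$ with disjoint supports. Under randomized SETH, for every $\varepsilon>0$ there is a constant $c$ such that the problem has no randomized $O(N^{2-\varepsilon})$ time algorithm for $d=c\log N$ [26].

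Our reduction uses hedges that are left uncut by exactly one cut. Such hedges also appear in Wang and Wang [25].

*Proof (of Theorem 1.2).* Take vertices $y,y',z,z',x_1,\dots,x_d$ and the following hedges.

- For $\alpha\in\mathcal A$, add a hedge of weight $N+1$ with two components: $S_\alpha=\{y,y'\}\cup\{x_i:\alpha_i=1\}$ and its complement.
- For $\beta\in\mathcal B$, add a hedge of weight $1$ with the single component $\{z,z'\}\cup\{x_i:\beta_i=1\}$.

The only cut that leaves the hedge of $\alpha$ uncut is $(S_\alpha,V\setminus S_\alpha)$, and these cuts are distinct. That cut also leaves the hedge of $\beta$ uncut exactly when $\alpha$ and $\beta$ are orthogonal. Every other cut leaves weight at most $N$ uncut.

Therefore $\lambda\le w(E)-(N+2)$ exactly when there is an orthogonal pair. The hedgegraph has $m=2N$ and $n=d+4$. A $2^{o(n)}m^{2-\varepsilon}$ time algorithm would solve Orthogonal Vectors in $N^{2-\varepsilon+o(1)}+\widetilde O(N)$ time for every $c$, a contradiction. □

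## APPENDIX

## A NEAR-MINIMUM CUTS ENCODE TRIANGLES

Property 2 in Lemma 2.6 uses the fact that the cut has value exactly $\lambda$. We show that a near-linear algorithm for the following slightly more general task would find a maximum-weight triangle in $\widetilde O(N^2)$ time.

**Proposition A.1.** *Fix $\varepsilon>0$. Consider a complete tripartite graph with $N$ vertices per part and polynomially bounded positive integer edge weights. Finding a maximum-weight triangle reduces in $O(N^2)$ time to finding a lightest cut separating two given vertices $y,z$ of a hedgegraph. The hedgegraph has rank at most four, $O(N^2)$ hedges, and polynomially bounded weights, and the cut has value at most $(1+\varepsilon)\lambda$.*

*Proof.* Let $i,j,l$ range over the three parts, and let $\omega$ denote the edge weights. Join $y$ to $z$ by three internally disjoint paths. The first has edges $a_{ij}$, with a consecutive block for each $i$. The second has edges $b_{ij}$, with a consecutive block for each $j$. The third has edges $c_l$. Let $\hat a_i$ and $\hat b_j$ be chords joining the two ends of the corresponding blocks.

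Using parallel copies, add *light* hedges $\{\hat a_i,c_l\}$ of weight $\omega(i,l)$ and $\{\hat b_j,c_l\}$ of weight $\omega(j,l)$. Let $D_i$, $D_j$, and $D_l$ be the total weights of the light hedges containing $\hat a_i$, $\hat b_j$, and $c_l$, respectively. Add *heavy* hedges $\{a_{ij},b_{ij}\}$ of weight $M-\omega(i,j)-D_i-D_j$ and $\{c_l\}$ of weight $M-D_l$. Here $M$ is a large constant multiple of the total input weight, with the constant depending on $\varepsilon$.

Removing one heavy hedge leaves the paths connected, so every cut contains at least two heavy hedges. A cut separating $y$ from $z$ with only two must cross the paths exactly at some $a_{ij}$, $b_{ij}$, and $c_l$. Its value is
$$2M-\omega(i,j)-\omega(i,l)-\omega(j,l).$$
By the choice of $M$, each such cut is lighter than any cut with three heavy hedges, and has value at most $(1+\varepsilon)\lambda$. □
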